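# Dimension-free last-iterate rates for the inertial spectral gradient projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial spectral gradient projection method of Minjibir and Salisu is studied for a monotone $L$-Lipschitz map that has a zero in a real Hilbert space. For arbitrary inertial parameters in $[0,\lambda]$ with $\lambda<1/3$, the residual of the $k$-th iterate is shown to be $O(k^{-\kappa})$. The exponent $\kappa$ is explicit, proportional to $1-3\lambda$ and independent of the dimension, and no error bound is assumed. If $L$ and the line search constant are small enough relative to the spectral shift, the optimal exponent $1/2$ is reached. If $L$ exceeds an explicit level and the inertia is a positive constant $\lambda$, the best dimension-free exponent has exact order $1-3\lambda$, and no dimension-free rate survives at $\lambda=1/3$.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C25.

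*Key words and phrases.* Monotone map, inertial algorithm, spectral gradient method, projection method, last iterate.

## 1. Introduction

Let $H$ be a real Hilbert space. This paper concerns the equation
$$F(x)=0, \tag{1.1}$$
where $F:H\to H$ is $L$-Lipschitz and *monotone*, meaning that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in H$. Its solution set is denoted by $S$. Optimality conditions of smooth convex programs and of convex–concave saddle point problems have this form.

Solodov and Svaiter [16] solved (1.1) by using a line search to find a hyperplane that separates the current point from $S$, and projecting onto it. Zhang and Zhou [19] took the search direction from the spectral step of Barzilai and Borwein [4]. Minjibir and Salisu [12] added an inertial term of the kind used by Alvarez and Attouch [1]. Their main result, [12, Theorem 3.3], states that the iterates converge in $\mathbb R^n$ when $S\ne\emptyset$ and the inertial parameters are nondecreasing and suitably bounded. It gives no rate.

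Related work has weakened the assumptions on $F$ (see [8] and its references) and has produced two kinds of rates. The first is the bound $\min_{j\le k}\|F(x_j)\|=O(k^{-1/2})$ for the *best* iterate. See [17] for inertial derivative-free projection methods, [2] for inertial hybrid proximal extragradient methods and [11] for inertial Krasnoselskii–Mann iterations. The second is a linear rate under an additional error bound, as in [10]. Under monotonicity and Lipschitz continuity alone, rates for the *last* iterate are known for the extragradient method [6, 7] and for adaptive versions of it [15]. Those proofs keep the step below the reciprocal of a global or local Lipschitz constant. The spectral step and the line search of [12, 19] impose no such restriction, and we know of no last-iterate rate for these methods in this generality.

Our purpose is to obtain such a rate for the unchanged algorithm of [12], and to determine the effect of inertia on it. The algorithm has a spectral shift $r>0$ and line search constants $\sigma,\beta\in(0,1)$. Put
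$$M=\max\{1,\ L+r,\ (L+\sigma)/\beta\}.$$
If $S\neq\emptyset$ and the inertial parameters lie in $[0,\lambda]$ with $\lambda<1/3$, Theorem 3.3 gives
$$\|F(x_k)\|=O(k^{-\kappa}),\qquad \kappa=\frac{(1-3\lambda)\sigma}{1800\,M},$$
with a dimension-free constant. These hypotheses are weaker than those of [12]. The rate improves to $o(k^{-1/2})$ when $L+\sigma\le r$ and $L/r$ is at most a small multiple of $1-3\lambda$.

A small exponent cannot be avoided in general. For $L>\max\{r,2/\beta\}$ and constant inertia $\lambda\in(0,1/3)$, Section 4 shows that no dimension-free exponent exceeds an absolute multiple of $(1-3\lambda)\sqrt{\sigma/(\beta L)}$. The order $1-3\lambda$ is therefore exact in this range. For the same $L$, there is no dimension-free rate at $\lambda=1/3$.

The main tool is a Lyapunov function that integrates the squared distance to all sublevel sets of $\|F\|$. Comparison with non-optimal reference points is familiar from last-iterate results for subgradient methods [18]. The weights $b_k$ of Section 3 are, up to a shift, those of Attouch and Cabot [3]. Extending finite cocoercive data by Kirszbraun's theorem is standard in performance estimation [14].

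## 2. Algorithm and mathematical preliminaries

### 2.1. Mathematical preliminaries

**Lemma 2.1** (see [5], and [9] for (iv)). *Let $F:H\to H$ be monotone and continuous.*

(i) *For $c>0$, the map $I+cF$ is a bijection of $H$.*

(ii) *If $x_k\rightharpoonup x$ and $F(x_k)\to0$, then $F(x)=0$.*

(iii) *Let $S\neq\emptyset$. If $\|x_k-\bar x\|$ converges for every $\bar x\in S$, and all weak cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

(iv) *A nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

The next lemma is a special case of a known estimate for enlargements of Lipschitz maps [13].

**Lemma 2.2.** *Let $F$ be monotone and $L$-Lipschitz, and let $\vartheta\in[0,1]$. Put $c=(1-\vartheta)x+\vartheta x'$ and $\bar F=(1-\vartheta)F(x)+\vartheta F(x')$. Then*
$$\|F(c)-\bar F\|^2\le L\langle F(x')-F(x),x'-x\rangle .$$

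*Proof.* Add the monotonicity inequalities for the pairs $(c+h,x)$ and $(c+h,x')$, with weights $1-\vartheta$ and $\vartheta$. This gives
$$\langle F(c+h)-\bar F,h\rangle\ge-\tfrac14\langle F(x')-F(x),x'-x\rangle .$$
For $h=-(F(c)-\bar F)/(2L)$, the left side is at most $-\|F(c)-\bar F\|^2/(4L)$. $\square$

### 2.2. Algorithm

**Algorithm 1** ([12]). Fix $r>0$, $\sigma,\beta\in(0,1)$, $\{\lambda_k\}\subseteq[0,1)$ and distinct points $x_0,x_1\in H$. For $k\ge1$, set
$$u_k=x_k+\lambda_k(x_k-x_{k-1}),\qquad d_k=-\theta_kF(u_k).$$
Here $\theta_1=1$ and, for $k\ge2$,
$$\theta_k=\frac{\|x_k-x_{k-1}\|^2}{\langle F(x_k)-F(x_{k-1}),x_k-x_{k-1}\rangle+r\|x_k-x_{k-1}\|^2},$$
with $u_k,u_{k-1}$ replacing $x_k,x_{k-1}$ when $x_k=x_{k-1}$.

If $d_k=0$, put $x_j=u_k$ for all $j>k$. Otherwise let $m_k$ be the least integer $m\ge0$ with
$$-\langle F(u_k+\beta^md_k),d_k\rangle\ge\sigma\beta^m\|d_k\|^2,$$
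and set $z_k=u_k+\beta^{m_k}d_k$ and
$$x_{k+1}=u_k-\tau_kF(z_k),\qquad \tau_k=\frac{\langle F(z_k),u_k-z_k\rangle}{\|F(z_k)\|^2}.$$

**Remark 2.3.**

(i) The line search accepts the first $t=\beta^m\theta_k$ for which
$$\langle F(u_k-tF(u_k)),F(u_k)\rangle\ge\sigma t\|F(u_k)\|^2. \tag{2.1}$$
Call it $t_k$, so that $z_k=u_k-t_kF(u_k)$. Every $t\le1/(L+\sigma)$ satisfies (2.1), and $1/(L+r)\le\theta_k\le1/r$ for $k\ge2$. Hence $t_k\ge1/M$.

(ii) Put $g_k=u_k-x_{k+1}=\tau_kF(z_k)$. By (2.1), $\langle F(z_k),u_k-z_k\rangle\ge\sigma\|u_k-z_k\|^2$. By (i), $\|F(z_k)\|\le2M\|u_k-z_k\|$. Therefore
$$\frac{\sigma}{4M^2}\le\tau_k\le\frac1\sigma,\qquad \sigma\tau_k\|u_k-z_k\|^2\le\|g_k\|^2,\qquad \langle g_k,x_{k+1}-z_k\rangle=0. \tag{2.2}$$

(iii) If $d_k=0$, we reset $\lambda_j=0$ for $j>k$, and put $z_j=u_j$ and $t_j=\tau_j=1/\max\{r,\sigma\}$ for $j\ge k$. The iterates are unchanged, and the estimates in (i) and (ii) remain true. Finite termination thus needs no separate treatment.

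## 3. Convergence property

Throughout this section $F$ is monotone and $L$-Lipschitz, $S\ne\emptyset$, and $0\le\lambda_k\le\lambda<1/3$. Put
$$\delta=1-3\lambda,\qquad b=\frac{\lambda}{1-\lambda}<\frac12,\qquad \eta=\frac12-b\ge\frac\delta2,\qquad \zeta=\frac12-b^2 .$$
Let $b_k=\sum_{j\ge k}\lambda_k\cdots\lambda_j$, so that $0\le b_k\le b$ and $b_k=\lambda_k(1+b_{k+1})$. Define
$$v_k=x_k-x_{k-1},\qquad w_k=x_k+b_kv_k,\qquad V_k=(\|v_k\|^2+\|v_{k+1}\|^2)^{1/2},$$
$$\Delta_k=\|u_k-z_k\|+V_k,\qquad \rho_k=\|F(w_k)\|+M\|v_k\|,\qquad \ell_k=3M\Delta_k .$$
Since $v_{k+1}=\lambda_kv_k-g_k$, we have
$$w_{k+1}=w_k-(1+b_{k+1})g_k. \tag{3.1}$$

Two lemmas precede the main theorem.

**Lemma 3.1.** *With $\Lambda=18M^2/\sigma$, the following hold for all $k$:*
$$\sigma\tau_k\Delta_k^2\le9V_k^2,\qquad \|w_k-z_k\|\le\Delta_k,\qquad \|F(x_k)\|\le\rho_k,\qquad \max\{\rho_k,\rho_{k+1}\}\le\ell_k\le\Lambda V_k .$$

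*Proof.* By (2.2), $\sqrt{\sigma\tau_k}\,\Delta_k\le\|g_k\|+V_k\le3V_k$. The lower bound on $\tau_k$ then gives $\Delta_k\le6MV_k/\sigma$, that is, $\ell_k\le\Lambda V_k$. The other claims follow from $L\le M$ and $\|F(u_k)\|\le M\|u_k-z_k\|$, together with
$$\|w_k-x_k\|\le\tfrac12\|v_k\|,\qquad \|w_k-u_k\|\le\tfrac16\|v_k\|,\qquad \|w_{k+1}-u_k\|\le\tfrac32\|v_{k+1}\|+\tfrac13\|v_k\|. \qquad\square$$

For $\ell\ge0$, let $S_\ell=\{y:\|F(y)\|\le\ell\}$ and
$$E_k(\ell)=\operatorname{dist}(w_k,S_\ell)^2+\zeta\|v_k\|^2 .$$

**Lemma 3.2.** *For all $k\ge1$ and $\ell\ge0$,*
$$E_{k+1}(\ell)\le E_k(\ell)-\eta V_k^2+3\tau_k\ell\,\Delta_k. \tag{3.2}$$
*Moreover, $\|w_k-\bar x\|^2+\zeta\|v_k\|^2$ is nonincreasing for each $\bar x\in S$.*

*Proof.* Write $T=1+b_{k+1}\le3/2$ and fix $y\in S_\ell$. By Lemma 2.1(i) there is $y'$ with
$$f:=y-y'=T\tau_kF(y').$$
Monotonicity gives $\langle F(y)-F(y'),F(y')\rangle\ge0$, so $y'\in S_\ell$.

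From (3.1) and the last relation in (2.2),
$$\|w_{k+1}-y'\|^2=\|w_k-y'\|^2-Q_k-2T\tau_k\langle F(z_k),z_k-y'\rangle, \tag{3.3}$$
where $Q_k=\langle Tg_k,\,Tg_k+2b_{k+1}v_{k+1}\rangle$. Substituting $Tg_k=b_kv_k-Tv_{k+1}$, we get
$$\begin{aligned}
Q_k&=b_k^2\|v_k\|^2-2b_k\langle v_k,v_{k+1}\rangle+(1-b_{k+1}^2)\|v_{k+1}\|^2\\
&\ge-b(1-b)\|v_k\|^2+(1-b-b^2)\|v_{k+1}\|^2\\
&=\zeta(\|v_{k+1}\|^2-\|v_k\|^2)+\eta V_k^2 .
\end{aligned}$$
By monotonicity, the last term of (3.3), with its sign, is at most $-2\langle f,z_k-y'\rangle$. Also
$$\|w_k-y'\|^2-2\langle f,z_k-y'\rangle=\|w_k-y\|^2-\|f\|^2+2\langle f,w_k-z_k\rangle .$$
Since $\|f\|\le\frac32\tau_k\ell$, it follows that
$$\|w_{k+1}-y'\|^2+\zeta\|v_{k+1}\|^2\le\|w_k-y\|^2+\zeta\|v_k\|^2-\eta V_k^2+3\tau_k\ell\Delta_k .$$
Taking the infimum over $y\in S_\ell$ gives (3.2). If $\ell=0$, then $y'=y$, which gives the second claim. $\square$

**Theorem 3.3.** *Let $F:H\to H$ be monotone and $L$-Lipschitz with $S\ne\emptyset$. Let $\{x_k\}$ be generated by Algorithm 1 with any sequence $\{\lambda_k\}\subseteq[0,\lambda]$, where $\lambda<1/3$. Put*
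$$D=\operatorname{dist}(x_1,S)+\|x_1-x_0\|,\qquad C_1=\frac{36M^2}{\sigma\sqrt{1-3\lambda}},\qquad \kappa=\frac{(1-3\lambda)\sigma}{1800\,M}.$$

(i) *The sequence $\{x_k\}$ converges weakly to a point of $S$, and $\sum_{k\ge1}\|F(x_k)\|^2\le C_1^2D^2$.*

(ii) *For every $k\ge1$,*
$$\|F(x_k)\|\le C_1D\,k^{-\kappa}.$$

(iii) *There is an absolute constant $c_0>0$ with the following property. If $L\le c_0(1-3\lambda)r$ and $L+\sigma\le r$, then $\|F(x_k)\|\le C_2Dk^{-1/2}$ for all $k\ge1$, and $\|F(x_k)\|=o(k^{-1/2})$. The constant $C_2$ depends only on $L,r,\sigma,\beta,\lambda$.*

*Proof.* (i) We have $E_1(0)\le D^2$. Hence (3.2) with $\ell=0$ and Lemma 3.1 give
$$E_k(0)\le D^2,\qquad \sum_kV_k^2\le\frac{D^2}\eta,\qquad \sum_k\rho_k^2\le\frac{\Lambda^2D^2}\eta. \tag{3.4}$$
This proves the bound on the series, and shows that $v_k\to0$ and $F(x_k)\to0$. By Lemma 3.2, $\|x_k-\bar x\|$ converges for each $\bar x\in S$. Lemma 2.1(ii) and (iii) now give weak convergence.

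(ii) Let $p=\delta\sigma/(360M)$ and define
$$\Phi_k=\int_0^{\rho_k}E_k(\ell)\,p\ell^{p-1}\,d\ell .$$
We claim that
$$\Phi_{k+1}\le\Phi_k-\tfrac\eta2V_k^2\ell_k^p. \tag{3.5}$$

Integrate (3.2) against $p\ell^{p-1}$ over $[0,\ell_k]$. Since $\rho_k,\rho_{k+1}\le\ell_k$, we obtain
$$\Phi_{k+1}\le\Phi_k+\int_{\rho_k}^{\ell_k}E_k(\ell)\,p\ell^{p-1}d\ell-\eta V_k^2\ell_k^p+3p\,\tau_k\Delta_k\ell_k^{p+1}.$$
By Lemma 3.1, the last term equals $9pM\tau_k\Delta_k^2\ell_k^p$ and is at most $81p(M/\sigma)V_k^2\ell_k^p$.

For $\ell\ge\rho_k$ we have $w_k\in S_\ell$, so the integral equals $\zeta\|v_k\|^2(\ell_k^p-\rho_k^p)$. It vanishes if $v_k=0$. Otherwise we use $1-s^{-p}\le p\log s\le ps$ with $s=\ell_k/\rho_k$, and $\rho_k\ge M\|v_k\|$. These bound the integral by
$$\frac p2\,\ell_k^p\,\frac{\|v_k\|\ell_k}{M}\le9p\frac M\sigma V_k^2\ell_k^p .$$
As $90pM/\sigma=\delta/4\le\eta/2$, the claim (3.5) follows.

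Thus $\{\Phi_k\}$ is nonincreasing. Since $\Phi_{k+1}\ge0$, (3.5) and Lemma 3.1 also give
$$\Phi_k\ge\frac{\eta}{2\Lambda^2}\,\rho_k^{2+p}.$$
On the other hand, $E_j(\ell)\le E_j(0)\le D^2$, so $\Phi_j\le D^2\rho_j^p$. By (3.4), some $j\le k$ satisfies $\rho_j^2\le\Lambda^2D^2/(\eta k)$. For this $j$, the inequality $\Phi_k\le\Phi_j$ yields
$$\rho_k^{2+p}\le2\Big(\frac{\Lambda^2D^2}{\eta}\Big)^{1+p/2}k^{-p/2}.$$
Finally, $p/(4+2p)\ge p/5=\kappa$ and $\Lambda\sqrt{2/\eta}\le C_1$. This proves (ii).

(iii) Put $\varepsilon=L/r$. In this part $k\ge2$, $\varepsilon$ is small, and all implied constants are absolute.

Since $L+\sigma\le r$, the first trial step is accepted. Hence $1/(1+\varepsilon)\le rt_k\le1$ and $\|F(z_k)-F(u_k)\|\le\varepsilon\|F(u_k)\|$. Consequently $r\tau_k=1+O(\varepsilon)$.

Define $a_2=1/r$, $a_{k+1}=\lambda_ka_k+\tau_k$ and $G_k=-v_k/a_k$. Then
$$1-O(\varepsilon)\le ra_k\le\frac{1+O(\varepsilon)}{1-\lambda}\le2,$$
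and the recursion for $v_k$ becomes
$$F(z_k)=G_{k+1}+c_k(G_{k+1}-G_k),\qquad 0\le c_k:=\lambda_ka_k/\tau_k\le b+O(\varepsilon). \tag{3.6}$$
Let
$$o_k=F(x_k)-G_k,\qquad J_k=\|F(x_k)\|^2+\|o_k\|^2 .$$
For fixed $k$ write $X=\|G_{k+1}-G_k\|$, $Y=\|o_k\|$ and
$$Z^2=-\langle F(x_{k+1})-F(x_k),G_{k+1}\rangle,\qquad Z\ge0,$$
where the right side is nonnegative by monotonicity. From $J_k=2\langle F(x_k),G_k\rangle-\|G_k\|^2+2\|o_k\|^2$ we get
$$J_{k+1}-J_k=-2Z^2-X^2+2\langle o_k,G_{k+1}-G_k\rangle-2Y^2+2\|o_{k+1}\|^2. \tag{3.7}$$

It remains to bound $o_{k+1}$. The vector $x_{k+1}-z_k$ is the component of $t_kF(u_k)$ orthogonal to $F(z_k)$. Therefore
$$\|F(x_{k+1})-F(z_k)\|\le\varepsilon\|F(u_k)-F(z_k)\| .$$
Next, with $\vartheta=\lambda_ka_k/a_{k+1}\in[0,1]$,
$$u_k=x_k+\vartheta v_{k+1}+\lambda_ka_k(G_{k+1}-G_k).$$
Put $\bar F=(1-\vartheta)F(x_k)+\vartheta F(x_{k+1})$. Lemma 2.2 gives $\|F(u_k)-\bar F\|\le\varepsilon X+\sqrt{2\varepsilon}\,Z$, and (3.6) gives $\|\bar F-F(z_k)\|\le2X+Y+\|o_{k+1}\|$. Since $o_{k+1}=F(x_{k+1})-F(z_k)+c_k(G_{k+1}-G_k)$, we conclude that
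$$\|o_{k+1}\|\le bX+O(\varepsilon)(X+Y+Z).$$
Inserting this in (3.7),
$$J_{k+1}-J_k\le-2Z^2-\big[(1-2b^2)X^2-2XY+2Y^2\big]+O(\varepsilon)(X^2+Y^2+Z^2).$$
The quadratic form in brackets has determinant $1-4b^2\ge\delta$ and trace at most $3$. Its eigenvalues are thus at least $\delta/3$. Hence $\{J_k\}_{k\ge2}$ is nonincreasing when $\varepsilon\le c_0\delta$ and $c_0$ is small enough.

Finally, $J_k\le3\|F(x_k)\|^2+O(r^2)\|v_k\|^2$. By (3.4), $\sum J_k$ is at most a constant times $D^2$. A nonincreasing summable sequence is $o(1/k)$, and its $k$-th term is at most its sum divided by $k$. Together with (i) for $k=1$, this proves (iii). $\square$

**Remark 3.4.**

(i) Theorem 3.3 covers every case of [12, Theorem 3.3]. In the notation of that theorem, $\bar\lambda=\sup_k\lambda_k$ satisfies
$$\bar\lambda^2\le\bar\lambda\lambda<(1-a)(a-\lambda)\le(1-\bar\lambda)^2/4,$$
so $\bar\lambda<1/3$.

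(ii) No exponent above $1/2$ is possible. Let $F$ be $\nu$ times the rotation of $\mathbb R^2$ by a right angle, with $\|x_1\|=1$ and $\|v_1\|=\nu$ small. The iterates are bounded by Lemma 3.2, and $t_k\le1/\sigma$ by (2.1). Hence $\|v_k\|=O(\nu)$. With $y'=0$, (3.3) reads $\|w_{k+1}\|^2=\|w_k\|^2-Q_k$, and $Q_k=O(\nu^2)$. Taking $\nu=c/\sqrt n$ with $c$ small gives $\|F(x_n)\|\ge c/(2\sqrt n)$, while $D\le2$.

## 4. Worst-case examples

This section shows that the dependence of $\kappa$ on the inertia cannot be improved, and that $\kappa$ must decrease with $L$. The examples are runs of Algorithm 1 itself, including its spectral step and line search.

**Theorem 4.1.** *There is an absolute constant $c_1>0$ with the following property. Let $L>\max\{r,2/\beta\}$, let $\lambda_k\equiv\lambda\in(0,1/3]$, and suppose that*
$$\kappa_0:=(1-3\lambda)\sqrt{\sigma/(\beta L)}\le c_1 .$$
*Then there is $c=c(L,r,\sigma,\beta,\lambda)>0$ such that, for every $n\ge3$, one can find a Euclidean space of dimension $O(n)$, a monotone $L$-Lipschitz map $F$ on it with $F(0)=0$, and points $x_0\ne x_1$ for which Algorithm 1 gives*
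$$\|F(x_n)\|\ge c\,D\,n^{-3\kappa_0/c_1}.$$
*In particular, $\|F(x_n)\|\ge cD$ when $\lambda=1/3$.*

*Proof.* We prescribe a trajectory whose norm decays slowly while its speed grows. We then show that a monotone Lipschitz map produces it. The prescribed points carry negative indices.

**Step 1: constants.** Let $m\ge0$ be the largest integer with $t:=\beta^m/r>1/L$, and put $\alpha=\beta^m$. Then $t\le1/(\beta L)<1/2$. Put $\gamma=1-\lambda$ and $\delta=1-3\lambda$, and choose $\mu$ and $\varrho$ with
$$\frac{\gamma}{Lt}<\mu<\gamma,\qquad \sigma t<\varrho<\sigma t\min\{3/2,\,1/\beta\}.$$

We work in $L^2((0,\infty);\mathbb C)$ with the real inner product $\operatorname{Re}\int f\bar g$. Let $A$ be multiplication by $i\xi$. It is skew, and is applied only to functions with compact support in $(0,\infty)$.

Fix once and for all a real $\psi\in C_c^\infty((1,2))$ with $\|\psi\|=1$. Put $h=\|A\psi\|^2\in(1,4)$ and $B\psi=\xi\psi'+\psi/2$, so that $\langle B\psi,\psi\rangle=0$. There is $c_\psi>0$ such that
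$$1-\langle\psi,e^{-yA}\psi\rangle\ge c_\psi\min\{y^2,1\}\qquad(y\in\mathbb R).$$
Indeed, the left side is positive for $y\ne0$, behaves like $hy^2/2$ at $0$, and tends to $1$ at infinity.

Define
$$a=\frac{c_1}{\sqrt{\sigma t}},\qquad \chi=\frac{h\delta}{2\gamma}\le3\delta,\qquad \varphi=-\frac1\gamma\Big[\chi\big(h^{-1}A\psi+A^{-1}\psi\big)+\frac a2A^{-1}B\psi\Big].$$
The function $\varphi$ is purely imaginary, and direct computation gives $\langle\varphi,A\psi\rangle=0$. By hypothesis $\delta\le a$, so $\|\varphi\|$ is at most an absolute multiple of $a$. Also $h/\varrho-h\ge1/(6\sigma t)=a^2/(6c_1^2)$. Hence, if $c_1$ is small enough, there is $K>0$ with
$$K^2+\|\varphi\|^2=h/\varrho-h,\qquad c_\psi K\ge4\|\varphi\|.$$
Put $f=K\psi+\varphi$ and $P=A\psi+f$. Then
$$\langle f,\psi\rangle=K,\quad \langle f,A\psi\rangle=0,\quad \langle Af,A\psi\rangle=Kh,\quad \langle P,A\psi\rangle=h,\quad \|P\|^2=h/\varrho. \tag{4.1}$$
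Since $\varphi$ is orthogonal to $\psi$ and $A\psi$, Taylor's formula gives $|\langle\varphi,e^{-yA}\psi\rangle|\le2\|\varphi\|\min\{y^2,1\}$. Therefore
$$\Psi(y):=\langle f,\psi-e^{-yA}\psi\rangle\ge\tfrac12c_\psi K\min\{y^2,1\}. \tag{4.2}$$

From now on, the implied constants and the positive constants $c,C$ may depend on the quantities just fixed, but not on the indices or on $n$.

**Step 2: frames and tame sequences.** We use integers $k\le-k_0$, where $k_0$ is large and is increased finitely many times. Put $\nu_k=(a|k|)^{-1/2}$, and define unitary maps by
$$(U_kg)(\xi)=\nu_k^{-1/2}e^{-ik\xi}g(\xi/\nu_k).$$
Then $U_k^{-1}AU_k=\nu_kA$ and $U_k^{-1}U_j=W(\nu_k,(j-k)\nu_k)$, where
$$(W(\nu,y)g)(\xi)=\omega^{1/2}e^{-iy\xi}g(\omega\xi),\qquad \omega=(1-a\nu y)^{1/2}.$$
In the formula for $U_k^{-1}U_j$ one has $\omega=\nu_k/\nu_j$. For small $\nu$,
$$\psi_\pm:=W(\nu,\pm\nu)\psi=\psi\mp\nu A\psi+\tfrac{\nu^2}2(A^2\psi\mp aB\psi)+O(\nu^3). \tag{4.3}$$

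Call a sequence $\{y_k\}$ *tame with limit $y$* if
$$y_k-y=O(\nu_k),\qquad y_k-y_{k-1}=O(\nu_k^2).$$
For sequences of functions we use the $C^1$ norm, and require supports in a fixed compact subinterval of $(1,2)$. The sequence $\{\nu_k\}$ is tame. So are shifts of tame sequences and smooth functions of them. We also need the following fact.

(T) *Let $\{\pi_k\}$ be a tame sequence of vectors with limit $\pi$. Let $G$ be real-valued and smooth near $(\pi,y)$, with $G(\pi,y)=y$ and $|\partial_yG(\pi,y)|<1$. Then, for large $k_0$, the recursion $y_k=G(\pi_k,y_{k-1})$ has a tame solution with limit $y$.*

To see this, note that the maps $G(\pi_k,\cdot)$ send a small closed interval around $y$ into itself, with a common contraction factor $\theta<1$. Banach's theorem, applied to sequences in this interval with the supremum metric, gives a solution. It satisfies
$$|y_k-y|\le\theta|y_{k-1}-y|+C\nu_k,\qquad |y_k-y_{k-1}|\le\theta|y_{k-1}-y_{k-2}|+C\nu_k^2 .$$
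Iterating these inequalities proves (T), because $\nu_k$ increases with $k$.

**Step 3: the trajectory.** We look for points
$$x_k=R_kU_k\psi,\qquad R_k>0,\qquad R_{k+1}=q_kR_k,\qquad q_k=1-\chi_k\nu_k^2,$$
such that $u_k=(1+\lambda)x_k-\lambda x_{k-1}$ satisfies
$$\langle u_k-x_{k+1},x_{k+1}\rangle=0. \tag{4.4}$$
With $\nu=\nu_k$, this means
$$q_k=(1+\lambda)\langle\psi,\psi_+\rangle-\lambda q_{k-1}^{-1}\langle\psi_-,\psi_+\rangle .$$
By (4.3), the two inner products are $1-h\nu^2/2+O(\nu^3)$ and $1-2h\nu^2+O(\nu^3)$. Also $\nu_{k-1}^2=\nu^2/(1+a\nu^2)$. So (4.4) takes the form $\chi_k=G(\nu_k,\chi_{k-1})$, where $G$ is smooth and
$$G(0,y)=\lambda y+\tfrac12h(1-3\lambda).$$
By (T), it has a tame solution with limit $\chi$. Fix one of the numbers $R_k$. Since $\log q_k=-\chi/(a|k|)+O(|k|^{-3/2})$,
$$c|k|^{\chi/a}\le R_k\le C|k|^{\chi/a}. \tag{4.5}$$

The *$k$-profile* of a function $Y$ is $R_k^{-1}U_k^{-1}Y$. Define
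$$z_k=\gamma^{-1}(1-\gamma K\nu_k)A^{-1}(u_k-x_{k+1}),\qquad p_k=\gamma^{-1}(u_k-z_k). \tag{4.6}$$
By (4.3), the $k$-profile of $u_k$ is $\psi-\lambda\nu A\psi+O(\nu^2)$, and that of $u_k-x_{k+1}$ is
$$\gamma\nu A\psi+\nu^2\Big[\gamma\chi\psi-\frac{1+\lambda}2A^2\psi+\frac{\gamma a}2B\psi\Big]+O(\nu^3).$$
Both are smooth functions of $(\nu_k,\chi_k,\chi_{k-1})$. Substitute them into (4.6) and use $(1+\lambda)/(2\gamma)-1=-\chi/h$. We find that $p_k$ has $k$-profile $\nu_kP_k$, where $\{P_k\}$ is tame with limit $P$. Thus $z_k$ has $k$-profile
$$\psi-\nu(A\psi+\gamma f)+O(\nu^2). \tag{4.7}$$

**Step 4: the values of the map.** The map will have the form $F=(\gamma/t)(A+N)$. We prescribe
$$N(0)=N(z_k)=0,\qquad N(u_k)=s_kp_k-Au_k,\qquad N(x_k)=(I+\lambda A)N(u_k).$$
With $v_k=x_k-x_{k-1}$, the scalars $s_k$ are to solve
$$\alpha(s_k-1)=\gamma\,\frac{\langle N(x_k)-N(x_{k-1}),v_k\rangle}{\|v_k\|^2}. \tag{4.8}$$
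Both the $k$-profile and the $(k-1)$-profile of $v_k/\nu_k$ are tame with limit $-A\psi$. By (4.1), equation (4.8) is therefore an affine recursion with tame coefficients, whose limiting form is $(\alpha+\gamma)s_k=\alpha+\gamma s_{k-1}$. By (T), it has a tame solution with limit $1$.

Give $x_k$ the offset $\vartheta=0$ and $u_k$ the offset $\vartheta=\lambda$. If $X$ is either point, the $k$-profiles of $X$ and $N(X)$ are
$$\psi-\vartheta\nu A\psi+O(\nu^2)\qquad\text{and}\qquad \nu\big(f_k-\vartheta\nu Af+O(\nu^2)\big), \tag{4.9}$$
where $\{f_k\}$ is tame with limit $f$.

One more point is needed, because $\theta_1=1$. Let $k_*=2-n-k_0$ and $\varepsilon=\nu_{k_*}^{3/4}$, and set
$$g=\frac{\gamma\,(Ax_{k_*}+N(x_{k_*}))}{t(1-\varepsilon)},\qquad u^*=x_{k_*}+g,\qquad N(u^*)=N(x_{k_*})+\frac{\varepsilon t}\gamma g-Ag .$$
These formulas say that $F(u^*)=g$ and $F(x_{k_*})=(1-\varepsilon)g$. With $\nu=\nu_{k_*}$, the $k_*$-profile of $g$ is $\nu((\gamma/t)P+o(1))$, and that of $N(u^*)$ is $\nu(f+O(\nu^{3/4}))$. Here and below, $o(1)$ is uniformly small as $k_0\to\infty$.

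The *outer points* are $u^*$, to which we give the index $k_*$, the points $x_k$ with $k_*-1\le k\le-k_0$, and the points $u_k$ with $k_*\le k<-k_0$. The *inner points* are $0$ and the points $z_k$ with $k_*\le k<-k_0$.

**Step 5: cocoercivity.** We claim that any two of these points satisfy
$$\langle N(X)-N(Y),X-Y\rangle\ge\mu\|N(X)-N(Y)\|^2. \tag{4.10}$$
This is trivial for two inner points. Let $X$ be outer with index $k$, and write $\nu=\nu_k$ and $R=R_k$. Then
$$\langle N(X),X\rangle=R^2\nu(K+o(1)),\qquad \|N(X)\|^2=R^2\nu^2(\|f\|^2+o(1)), \tag{4.11}$$
which settles the case $Y=0$.

Now let $Y$ have index $j$, and put $y=(j-k)\nu$. When $y$ stays in a bounded set,
$$\frac{R_j}{R_k},\ \frac{\nu_j}{\nu_k}=1+O(\nu|y|),\qquad f_j-f_k=O(\nu|y|),\qquad W(\nu,y)-e^{-yA}=O(\nu|y|), \tag{4.12}$$
where the last estimate is from $C^1$ profiles to $L^2$.

We choose a small $y_0>0$ in (c) and (d) below, and enlarge $k_0$ afterwards. Call the pair *far* if $|j-k|\min\{\nu_j,\nu_k\}>y_0$, and *near* otherwise. Near pairs have $|y|\le2y_0$.

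*(a) Far pairs.* We show that
$$\langle N(X),X-Y\rangle\ge cR^2\nu, \tag{4.13}$$
with $c$ depending on $y_0$. If $\nu_k/\nu_j\notin[1/2,2]$, then $N(X)$ and $Y$ have disjoint supports, and (4.11) applies. Otherwise $R_j/R_k$ is bounded by (4.5), and
$$\langle N(X),X-Y\rangle=R^2\nu\Big(K-\frac{R_j}{R_k}\langle f,W(\nu,y)\psi\rangle+o(1)\Big).$$
Integration by parts gives $\langle f,W(\nu,y)\psi\rangle=O(1/|y|)$. Hence (4.13) holds for $|y|$ beyond some constant $y_1$. For $y_0\le|y|\le y_1$, the bracket equals $\Psi(y)+o(1)$ by (4.12), and (4.2) applies.

If $Y$ is inner, (4.11) and (4.13) give (4.10). If $Y$ is outer, add (4.13) to its counterpart with $X$ and $Y$ exchanged, and use (4.11) for both points.

*(b) Near pairs with $Y=z_j$.* Suppose first that $X\ne u^*$. By (4.7), (4.9) and (4.12), the $k$-profile of $X-z_j$ is
$$\psi-e^{-yA}\psi+(1-\vartheta)\nu A\psi+\gamma\nu f+O(\nu|y|+\nu^2).$$
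The $k$-profile of $N(X)$ is $\nu(f+O(\nu^{3/4}))$. By (4.1) and (4.2),
$$\frac{\langle N(X),X-z_j\rangle}{R^2\nu}\ge cy^2+\gamma\nu\|f\|^2-C(\nu^{3/4}|y|+\nu^{7/4})\ge\nu(\gamma\|f\|^2-o(1)).$$
Since $\mu<\gamma$, (4.10) follows from (4.11). For $X=u^*$, the same computation applies with $\vartheta=0$ and the extra term $\langle N(u^*),g\rangle$. This term is positive because $\langle f,P\rangle=\|f\|^2$.

*(c) Near outer pairs without $u^*$.* Let $X$ and $Y$ have offsets $\vartheta$ and $\vartheta'$, and put $\tilde y=(j+\vartheta'-k-\vartheta)\nu$. For different pairs of index and offset, $|\tilde y|\ge\lambda\nu$, so both $\nu$ and $|y|$ are $O(|\tilde y|)$. By (4.9) and (4.12), the $k$-profiles of $X-Y$ and $N(X)-N(Y)$ are
$$\tilde yA\psi+O(\tilde y^2)\qquad\text{and}\qquad \nu\big(\tilde yAf+O(\tilde y^2)\big). \tag{4.14}$$
By (4.1), the left side of (4.10) is at least $\frac12KhR^2\nu\tilde y^2$ when $y_0$ is small. The right side is $O(R^2\nu^2\tilde y^2)$.

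*(d) Near outer pairs with $X=u^*$.* Here $k=k_*$. Define $\tilde y$ as in (c) for the pair $(x_k,Y)$. Then $\tilde y\ge0$ or $\tilde y=-\nu$. By (4.14),
$$\langle g,u^*-Y\rangle=\frac\gamma tR^2\nu\Big[\tilde y\big(h+o(1)+O(\tilde y)\big)+\frac\gamma t\nu\big(\|P\|^2+o(1)\big)\Big]\ge cR^2\nu^2,$$
because $\|P\|^2\ge h$ and $\gamma/t>4/3$.

Expand the left side of (4.10) using the definition of $N(u^*)$. The term $\langle N(x_k)-N(Y),x_k-Y\rangle$ is bounded below as in (c). The terms $\langle N(x_k)-N(Y),g\rangle$ and $\langle Ag,x_k-Y\rangle$ are $O(R^2\nu^2|\tilde y|)$, and $\langle Ag,g\rangle=0$. Hence the left side is at least
$$R^2\big[c(\nu\tilde y^2+\nu^{11/4})-C\nu^2|\tilde y|\big]\ge\tfrac c2R^2(\nu\tilde y^2+\nu^{11/4}),$$
where we used $\nu\tilde y^2+\nu^{11/4}\ge2\nu^{15/8}|\tilde y|$. The right side is $O(R^2(\nu^2\tilde y^2+\nu^{7/2}))$.

This proves (4.10) for large $k_0$. It also shows that the prescribed values of $N$ are consistent, and that $u^*\ne x_{k_*-1}$.

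**Step 6: the map and the run.** Let $E$ be the real span of $Y$, $AY$ and $N(Y)$, as $Y$ ranges over the inner and outer points. Its dimension is $O(n)$. The compression $A_E$ of $A$ to $E$ is skew, has norm at most $2\nu_{-k_0}$, and agrees with $A$ at these points.

By (4.10), $I-2\mu N$ is nonexpansive on these points. By Lemma 2.1(iv), $N$ therefore extends to a monotone $(1/\mu)$-Lipschitz map of $E$. The map
$$F=\frac\gamma t(A_E+N)$$
is monotone and vanishes at $0$. It is $L$-Lipschitz for large $k_0$, since $\gamma/(t\mu)<L$.

Start Algorithm 1 from $x_1=x_{k_*-1}$ and $x_0=x_1-(u^*-x_1)/\lambda$, so that $u_1=u^*$. The first trial point is $u^*-g=x_{k_*}$. It is accepted because $1-\varepsilon\ge\sigma$. As $F(x_{k_*})$ is parallel to $g$, the projection gives $x_2=x_{k_*}$.

Suppose that the last two iterates are $x_{k-1}$ and $x_k$, with $k_*\le k<-k_0$. By (4.8) and $r=\alpha/t$, the spectral step is $t/(\alpha s_k)$. So the trial step with exponent $m$ is $t/s_k$, and its trial point is $u_k-\gamma p_k=z_k$. By (4.1),
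$$\frac{\langle F(z_k),F(u_k)\rangle}{\|F(u_k)\|^2}=\frac{\langle A\psi,P\rangle}{\|P\|^2}+o(1)=\varrho+o(1).$$
Since $\varrho>\sigma t$, this trial satisfies (2.1). The left side of (2.1) is nonincreasing in the step, by monotonicity, and $\varrho<\sigma t/\beta$. Hence all earlier trials are rejected.

By (4.6), $F(z_k)=(\gamma/t)Az_k$ is a positive multiple of $u_k-x_{k+1}$. It is orthogonal to $z_k$ and, by (4.4), to $x_{k+1}$. So the projection step returns $x_{k+1}$.

By induction, the $n$-th iterate is $x_{-k_0}$. Its residual is a positive number independent of $n$. By (4.5), $D\le CR_{k_*}\le Cn^{\chi/a}$. Finally,
$$\chi/a\le3\delta\sqrt{\sigma t}/c_1\le3\kappa_0/c_1,$$
and the theorem follows. $\square$

For constant inertia $\lambda$, let $\kappa^*$ be the supremum of the exponents $\kappa$ for which Algorithm 1 always satisfies $\|F(x_k)\|\le CDk^{-\kappa}$. Here $F$ ranges over the monotone $L$-Lipschitz maps that have a zero, and $C$ may depend only on $\kappa,L,r,\sigma,\beta,\lambda$.

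**Corollary 4.2.** *If $L>\max\{r,2/\beta\}$ and $0<\lambda<1/3$, then*
$$\frac{\sigma}{1800M}\,(1-3\lambda)\ \le\ \kappa^*\ \le\ \frac3{c_1}\sqrt{\frac{\sigma}{\beta L}}\,(1-3\lambda).$$

*Proof.* The first inequality is Theorem 3.3(ii). The second follows from Theorem 4.1 if $\kappa_0\le c_1$, and from Remark 3.4(ii) otherwise. $\square$

## 5. Conclusion

The convergence theorem of [12] has been strengthened to a dimension-free polynomial rate for the last iterate. The algorithm is unchanged, the hypotheses are weaker, and no error bound is needed. Under the conditions of Theorem 3.3(iii), the exponent is the optimal one, $1/2$. For $L>\max\{r,2/\beta\}$ and constant positive inertia, the best exponent has exact order $1-3\lambda$ and tends to zero as $L\to\infty$. In that range $1/3$ is the precise limit for a dimension-free rate, and for small $1-3\lambda$ or large $L$ the last iterate can be polynomially worse than the best one.

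Two questions remain open. The order of $\kappa^*$ as $L\to\infty$ is located only between $1/L$ and $1/\sqrt L$. Also, the examples of Section 4 depend on the iteration number and have growing dimension, so they do not exclude better exponents in a fixed dimension.
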